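# Ternary FSQ Codebooks Can Be Improved at All Diffusion Times Exactly from Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous diffusion model for categorical data uses one token codebook at all noise levels. Popov et al. (2026) conjectured that, for equiprobable tokens, the FSQ grid $\{-1,0,1\}^n$ gives the best prediction accuracy among codebooks of size $3^n$ in $[-1,1]^n$ at every diffusion time. Under the same assumptions, we study how far this grid can be improved without losing accuracy at any noise level in $(0,\infty)$. For $n\le4$ it cannot be improved at all. For every $n\ge5$ an explicit codebook is strictly more accurate at all noise levels simultaneously. Every such improvement must keep the grid on the three-dimensional faces of the cube, and its small-noise error is at least $P(\mathrm{Bin}(n-1,1/3)\le3)$ times that of FSQ. This bound is attained for $n=5$ and has the right exponential order. For large $n$, a single codebook attains that order, beats FSQ in both accuracy and optimal cross-entropy loss at every noise level, and is everywhere within a factor $e^{o(n)}$ of the best possible accuracy.

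## 1. Introduction

Continuous Diffusion for Categorical Data, or CDCD (Dieleman et al., 2022), embeds tokens in a Euclidean space, adds Gaussian noise, and trains a classifier to recover them. The difficulty of this task depends on where the embeddings lie. Popov et al. (2026) proposed the grids of Finite Scalar Quantization, or FSQ (Mentzer et al., 2024), and built a text-to-speech model on the base3 grid in dimension $8$. Their *Best Accuracy Hypothesis* says that FSQ maximizes the accuracy of the optimal classifier at every diffusion time, among equiprobable codebooks of the same size in the cube. They proved it for $n=1$ and tested it against random codebooks for $n=2,3,4$.

Beating FSQ at one noise level does not give a reason to replace it. A diffusion passes through a whole range of noise levels, and they favour different geometries. Small noise rewards a large minimum distance, while large noise rewards embeddings on the vertices and edges of the cube. We therefore ask whether another codebook can do better at all noise levels at once. In the language of decision theory, we ask whether FSQ is *admissible*.

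We work with single-token prediction and equal priors, and obtain three results.

(i) Base3 FSQ is admissible if and only if $n\le4$. In dimension $5$, moving one embedding raises the accuracy at every noise level, and hence under every noise schedule.

(ii) A codebook that is at least as accurate as FSQ at all noise levels in $(0,\infty)$ agrees with FSQ on all faces of dimension at most $3$. This gives a lower bound on its error. It also shows that for $n\ge2$ no codebook of size $3^n$ is optimal at all noise levels.

(iii) For large $n$, one codebook matches this lower bound in exponential order and has the optimal accuracy exponent at every noise level. It also beats FSQ in accuracy and in optimal training loss at every noise level.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 evaluates the bounds in small dimensions, and Section 6 concludes. The proofs are in the appendices.

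## 2. Related Work

### 2.1 Codebooks for Categorical Diffusion

The closest work is that of Popov et al. (2026). Besides stating the hypothesis, they show that a small move of one FSQ embedding lowers the average squared nearest neighbour distance. They also show that the KL divergence between reverse diffusion bridges is proportional to the squared distance between their endpoints. Davis et al. (2026) study the decoding error of learned embeddings in diffusion language models.

### 2.2 Signal Sets in Gaussian Noise

At a fixed time, token prediction is maximum likelihood decoding on a Gaussian channel. The analysis of the two extreme noise regimes is classical (Balakrishnan, 1961). So is the expression of accuracy through volumes of unions of balls; see Balitskiy et al. (2017). We use both ideas.

For $n+1$ signals of equal energy, the regular simplex is optimal at every noise level (Mulgund, 2026). For some other sizes of spherical codes, codebooks that vary with the noise beat every fixed optimal packing at small noise (Zlatanov, 2026). These results do not cover the cube.

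That long codes beat uncoded grids at a fixed small noise level goes back to Shannon (1948). Smith (1971) treated the amplitude constraint, and Dueck and Körner (1979) determined optimal accuracy exponents above capacity for discrete channels. One layer of our high-dimensional construction is a Shannon random code. A random code alone does not suffice, because missing even one vertex of the cube makes a codebook worse than FSQ at large noise.

### 2.3 Admissibility

Our threshold resembles Stein's (1956) theorem that the usual estimator of a Gaussian mean is inadmissible from dimension three, although the mechanism is different. We use the familiar fact that the deep holes of $\mathbb Z^n$ lie at distance $\sqrt n/2$ from the lattice (Conway and Sloane, 1999). This fact explains the improvement at small noise. The main work is to prove it at all other noise levels.

## 3. Background

### 3.1 Prediction Accuracy and Training Loss

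A *codebook* is a list $E=(e_1,\dots,e_V)$ of points of $[-1,1]^n$, with $V=3^n$ unless stated otherwise. The token $K$ is uniform. Dividing the forward process $X_t=\alpha_te_K+\sigma_tZ$ by $\alpha_t$ gives
$$Y=e_K+\sigma Z,\qquad \sigma=\sigma_t/\alpha_t,\qquad Z\sim\mathcal N(0,\mathrm I).$$
We call $\sigma$ the *noise level*. Let $\varphi_\sigma$ be the density of $\sigma Z$, and let $|\cdot|$ be the Euclidean norm. The optimal classifier has accuracy
$$A(E,\sigma)=\frac{F_\sigma(E)}V,\qquad F_\sigma(E)=\int\max_{e\in E}\varphi_\sigma(y-e)\,dy,$$
and cross-entropy loss $L(E,\sigma)=H(K\mid Y)$.

Let $A_n^*(\sigma)$ be the largest accuracy of any codebook at level $\sigma$. Accuracy is nonincreasing in $\sigma$, since the classifier can add noise itself. We also use the metric of Popov et al.,
$$D(E)=\frac1V\sum_k\min_{i\ne k}|e_i-e_k|^2 .$$

### 3.2 FSQ and Dominance

The base3 FSQ codebook is $G_n=\{-1,0,1\}^n$. The *rank* of a point of the cube is the number of its coordinates in $(-1,1)$. It equals the dimension of the smallest face containing the point. Write $G_n^k$ for the grid points of rank at most $k$, and $u_1,\dots,u_n$ for the standard basis.

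A codebook $E$ *dominates* $G_n$ if $A(E,\sigma)\ge A(G_n,\sigma)$ for all $\sigma\in(0,\infty)$. The grid is *admissible* if no dominating codebook is strictly more accurate at any noise level.

### 3.3 The Gain from One Embedding

For a finite nonempty set $B$ and a point $x$, put
$$\Delta_{x,B}(y)=\operatorname{dist}(y,B)^2-|y-x|^2,\qquad s=\frac1{2\sigma^2}.$$
Adding $x$ to $B$ increases $F_\sigma$ by
$$\Gamma(x\mid B)=\int\varphi_\sigma(y-x)\bigl(1-e^{-s\Delta_{x,B}(y)}\bigr)_+\,dy.\tag{1}$$
This gain is nonincreasing in $B$. We also have $F_\sigma(B\times B')=F_\sigma(B)F_\sigma(B')$.

## 4. Admissibility of FSQ Codebooks

### 4.1 The Critical Dimension

The construction rests on one inequality.

**Lemma 4.1.** *Let $h=(\frac12,\dots,\frac12)\in\mathbb R^5$. Let $B\subset\mathbb Z^5\setminus\{0\}$ be finite and contain $\pm u_1,\dots,\pm u_5$. Then $\Gamma(h\mid B)>\Gamma(0\mid B)$ for every $\sigma>0$.*

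The proof is in Appendix A. It bounds the difference below by the Laplace transform of a nonnegative function. Nonnegativity follows from estimates of spherical caps at small radii and from four moments at large radii.

Define
$$\widetilde G_5=(G_5\setminus\{0\})\cup\{h\},\qquad \widetilde G_n=\widetilde G_5\times G_{n-5}.$$

**Theorem 4.2.** *Base3 FSQ is admissible if and only if $n\le4$. More precisely:*

*(a) If $n\ge5$, then $A(\widetilde G_n,\sigma)>A(G_n,\sigma)$ for every $\sigma>0$.*

*(b) If $n\le4$, there is a finite $\bar\sigma$ such that, up to relabeling, $G_n$ is the only codebook $E$ with $A(E,\sigma)\ge A(G_n,\sigma)$ for all $\sigma\le\bar\sigma$.*

Part (a) follows from Lemma 4.1 with $B=G_5\setminus\{0\}$ and the product formula. Part (b) is proved in Appendix C.

The same move improves any FSQ grid with unit spacing in which at least five coordinates have three or more levels. One places the origin at an interior point of those five coordinates. The bounding box does not change.

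Products of copies of $\widetilde G_5$ show that FSQ is exponentially suboptimal at every fixed noise level:
$$\frac{A_n^*(\sigma)}{A(G_n,\sigma)}\ge\left(\frac{A(\widetilde G_5,\sigma)}{A(G_5,\sigma)}\right)^{\lfloor n/5\rfloor}.\tag{2}$$

### 4.2 Limits of Improvement

We measure improvement near diffusion time zero by
$$\mathcal R(E)=\lim_{\sigma\to0}\frac{1-A(E,\sigma)}{1-A(G_n,\sigma)}.$$

**Theorem 4.3.** *Suppose $E$ dominates $G_n$. Then its points of rank at most $3$ are exactly those of $G_n$, and its minimum distance is exactly $1$. The limit $\mathcal R(E)$ exists, and*
$$\mathcal R(E)\ge P\bigl(\mathrm{Bin}(n-1,1/3)\le3\bigr)\ge(2/3)^{n-1}.\tag{3}$$
*The first inequality is an equality for $\widetilde G_5$.*

The proof, in Appendix B, combines the two noise extremes. Small noise forces all distances to be at least $1$. Large noise then fixes the vertices, the edges and the higher faces in turn, until a face has room for a different point.

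By Statement 4.2 of Popov et al. (2026), Theorem 4.3 has a meaning for path measures. The smallest KL divergence between the bridges of two tokens cannot be raised above its FSQ value without losing accuracy at some noise level.

The hypothesis also cannot be repaired by choosing another codebook.

**Corollary 4.4.** *For $n\ge2$, no codebook of size $3^n$ attains $A_n^*(\sigma)$ for all $\sigma>0$.*

### 4.3 High Dimensions

The points that Theorem 4.3 forces are a vanishing fraction of the vocabulary as $n$ grows. The remaining points give enough freedom to reach the optimal exponents.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ and all sufficiently large $n$, some codebook $E$ of size $3^n$ satisfies:*

*(a) $A(E,\sigma)>A(G_n,\sigma)$ and $L(E,\sigma)<L(G_n,\sigma)$ for all $\sigma>0$;*

*(b) $A(E,\sigma)\ge e^{-\varepsilon n}A_n^*(\sigma)$ for all $\sigma>0$;*

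*(c) $\mathcal R(E)\le(2/3+\varepsilon)^n$;*

*(d) $D(E)\ge cn$, and $A(E,\sigma)\ge1-\varepsilon$ for all $\sigma\le c$.*

See Appendix D for the proof. By (3) and (c), the smallest value of $\mathcal R$ among dominating codebooks is $(2/3)^{n+o(n)}$. The order of $D$ in (d) is optimal, since $D\le4n$ in the cube. In comparison, $D(G_n)=1$, and $A(G_n,\sigma)$ tends to zero exponentially in $n$ for each fixed $\sigma$.

## 5. Numerical Values

By (7) below, $\mathcal R(\widetilde G_n)=1-5/(81n)$. The table compares this value with the bound (3).

| $n$ | Lower bound on $\mathcal R$ | Achieved |
|---|---|---|
| $\le4$ | $1$ | $1$ |
| $5$ | $80/81$ | $80/81$ |
| $6$ | $232/243\approx0.955$ | $\approx0.990$ |
| $7$ | $656/729\approx0.900$ | $\approx0.991$ |
| $8$ | $1808/2187\approx0.827$ | $\approx0.992$ |

For the $6561$-token speech codebook, moving $27$ embeddings increases accuracy at every diffusion time $t>0$. The gain is small: the small-noise error falls by $0.77\%$. No dominating codebook can reduce it by more than $17.4\%$.

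## 6. Conclusion

For equiprobable tokens, base3 FSQ admits no uniform improvement up to dimension four, and it admits one in every higher dimension. We determined the best small-noise improvement exactly for $n=5$, and in exponential order as $n\to\infty$. Its exact value for $n\ge6$ remains open. All results concern the optimal classifier for a single token, and we make no claim about the sample quality of trained sequence models.

## Appendix A. Proof of Lemma 4.1

### A.1 Reduction

For $\rho\ge0$, define
$$v_0(\rho)=\operatorname{vol}\{y:|y|^2\le\rho<\operatorname{dist}(y,\{\pm u_1,\dots,\pm u_5\})^2\},$$
$$v_h(\rho)=\operatorname{vol}\{y:|y-h|^2\le\rho<\operatorname{dist}(y,\mathbb Z^5\setminus\{0\})^2\}.$$
Both functions are bounded and have bounded support. Use (1), the assumptions on $B$, and the identity $e^{-sa}-e^{-sb}=s\int_a^be^{-s\rho}d\rho$. They give
$$\Gamma(h\mid B)-\Gamma(0\mid B)\ge\frac{s}{(2\pi\sigma^2)^{5/2}}\int_0^\infty e^{-s\rho}(v_h-v_0)(\rho)\,d\rho .$$
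The last integral equals $\frac{s^4}6\int_0^\infty e^{-sx}\Psi(x)\,dx$, where
$$\Psi(x)=\int_0^x(x-\rho)^3(v_h-v_0)(\rho)\,d\rho .$$
Put $x_0=27/40$. It suffices to show that $\Psi\ge0$ on $[0,x_0]$ and $\Psi>0$ on $[x_0,\infty)$.

### A.2 The Range $x\le x_0$

Two balls of radius $\sqrt\rho$ in $\mathbb R^5$, with centres $2d$ apart, intersect in volume $\pi^2\int_d^\infty(\rho-w^2)_+^2\,dw$. Integrating against $(x-\rho)^3$ over $[0,x]$ gives $\frac{\pi^2}{60}J(d)$, where
$$J(d)=\int_d^\infty(x-w^2)_+^6\,dw .$$

Exactly $31$ nonzero lattice points are at distance $\sqrt5/2$ from $h$. All others are at distance at least $\sqrt{13}/2$. They contribute nothing, because $13/16>x_0$.

Among the ten points $\pm u_i$ there are $40$ pairs at distance $\sqrt2$. The other five pairs are at distance $2$ and contribute nothing.

Apply the union bound to $v_h$ and the second Bonferroni inequality to $v_0$. In the latter, bound each triple intersection by the intersection of its two outer balls. We get
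$$\frac{60}{\pi^2}\Psi(x)\ge10J(1/2)-31J(\sqrt5/4)-40J(1/\sqrt2).\tag{4}$$

Consider the two triples
$$(d,\lambda,\kappa)=\Bigl(\tfrac{\sqrt5}4,\ \tfrac{29}{34},\ 0.82\Bigr)\quad\text{and}\quad\Bigl(\tfrac1{\sqrt2},\ \tfrac7{17},\ 0.4\Bigr).$$
Each satisfies $x-d^2\le\lambda(x-\frac14)$ for $x\le x_0$, since equality holds at $x_0$ and $\lambda<1$. Each also satisfies $2d\kappa+\kappa^2w\ge\lambda(1+w)$ for $w\in[0,\frac13]$, as one checks at the endpoints. Therefore
$$x-(d+\kappa w)^2\le\lambda\bigl(x-(\tfrac12+w)^2\bigr),\qquad 0\le w\le\tfrac13 .$$
Both sides are negative at $w=\frac13$ and decrease afterwards. Hence $J(d)\le\kappa\lambda^6J(1/2)$. Finally,
$$31\cdot0.82\cdot(29/34)^6+40\cdot0.4\cdot(7/17)^6<9.79+0.08<10,$$
so (4) is nonnegative.

### A.3 The Range $x\ge x_0$

Consider two pyramids in $\mathbb R^5\times\mathbb R$:
$$\Pi_0=\{(z,\tau):0\le\tau\le1-2\|z\|_\infty\},\qquad \Pi_h=\{(z,\tau):0\le\tau\le\tfrac54-\|z\|_1\}.$$
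Their volumes are $1/6$ and $2^5(5/4)^6/6!=\theta/6$, where $\theta=3125/3072$. Let $\rho_0$ and $\rho_h$ be the values of $|z|^2+\tau$ at uniform random points of $\Pi_0$ and $\Pi_h$.

The squared distance from $z$ to $\{\pm u_i\}$ is $|z|^2+1-2\|z\|_\infty$. Thus $6v_0$ is the density of $\rho_0$.

For $\|z\|_\infty\le1$ we have $\operatorname{dist}(h+z,\mathbb Z^5)^2=|z|^2+\frac54-\|z\|_1$. Thus $v_h(\rho)\,d\rho$ is at least the image, under $|z|^2+\tau$, of Lebesgue measure on $\Pi_h\cap\{\|z\|_\infty\le1\}$. The omitted part of $\Pi_h$ has volume $5\cdot2^5(1/4)^6/6!=1/(6\cdot3072)$, and $|z|^2+\tau\ge1$ on it.

Since $t_+^3=t^3+(-t)_+^3\ge t^3$, we obtain
$$6\Psi(x)\ge p(x)-\frac{(x-1)_+^3}{3072}-\mathbb E(\rho_0-x)_+^3,\tag{5}$$
where $p(x)=\theta\,\mathbb E(x-\rho_h)^3-\mathbb E(x-\rho_0)^3$.

We now compute the moments. In either pyramid, write $z=t\zeta$ with $\zeta$ on the boundary of the base. Let $b$ be the height, so $b=1$ or $b=5/4$. The pair $(t,\tau/b)$ has density $30t^4$ on the standard triangle. It is independent of $\zeta$, which is uniform on a uniformly chosen facet. With $W=|\zeta|^2$, the Dirichlet integral gives
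$$\mathbb E\rho^k=30\sum_{j=0}^k\frac{k!}{j!}\,\frac{(4+2j)!}{(6+j+k)!}\,b^{k-j}\,\mathbb EW^j.\tag{6}$$

For $\Pi_0$ we have $W=\frac14(1+U_1^2+\dots+U_4^2)$, with independent $U_i$ uniform on $[0,1]$. Its first four moments are
$$\frac7{12},\qquad\frac{29}{80},\qquad\frac{4807}{20160},\qquad\frac{199589}{1209600}.$$

For $\Pi_h$ we have $W=\frac{25}{16}\sum_{i=1}^5\xi_i^2$, with $\xi$ uniform on the probability simplex. We use $\mathbb E\prod\xi_i^{a_i}=4!\prod a_i!/(4+\sum a_i)!$. The first three moments of $\sum\xi_i^2$ are then $1/3$, $5/42$ and $29/630$.

Substitution in (6) gives the following rational numbers, each shown to within $10^{-8}$.

| $k$ | $\mathbb E\rho_0^k$ | $\mathbb E\rho_h^k$ | $\delta_k=\theta\,\mathbb E\rho_h^k-\mathbb E\rho_0^k$ |
|---|---|---|---|
| 0 | 1 | 1 | 0.01725260 |
| 1 | 0.45535714 | 0.45758929 | 0.01012675 |
| 2 | 0.22599206 | 0.23018973 | 0.00816904 |
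| 3 | 0.11988411 | 0.12525198 | 0.00752879 |
| 4 | 0.06719529 | | |

We have $p(x)=\delta_0x^3-3\delta_1x^2+3\delta_2x-\delta_3$. The table yields
$$p(x_0)>0.000477,\qquad \mathbb E(\rho_0-0.43)^4<0.001083 .$$
For $a>0$ and all real $t$, one has $(t-a)_+^3\le27t^4/(256a)$. Take $t=\rho_0-0.43$ and $a=0.245$. Then
$$\mathbb E(\rho_0-x_0)_+^3<0.000467 .$$
So the right side of (5) is positive at $x_0$.

It is also increasing. Its last term, taken with its sign, is nondecreasing. One third of the derivative of the other two terms is at least
$$\bigl(\delta_0-\tfrac1{3072}\bigr)x^2-2\delta_1x+\delta_2\ \ge\ 0.0169x^2-0.0203x+0.0081 .$$
This quadratic has negative discriminant, so it is positive. Hence $\Psi>0$ on $[x_0,\infty)$. ∎

## Appendix B. Proof of Theorem 4.3

In this appendix the dimension and all point sets are fixed while $\sigma$ varies.

### B.1 Small Noise

Let $Q$ be the standard Gaussian tail function. If $E$ has minimum distance $d>0$, attained by $N(E)$ unordered pairs, then
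$$1-A(E,\sigma)\sim\frac{2N(E)}V\,Q\Bigl(\frac d{2\sigma}\Bigr),\qquad\sigma\to0.\tag{7}$$
This standard formula follows from the Bonferroni inequalities. The error event of a token is a union of half-spaces at distance at least $d/2$ from its embedding, and the intersection of any two is strictly farther away than $d/2$.

A codebook with a repeated entry has error at least $1/V$. So any codebook that is as accurate as $G_n$ for all small $\sigma$ has minimum distance at least $1$.

### B.2 Large Noise

By symmetry, a point of rank $k$ may be taken in the face $f=[-1,1]^k\times\{\mathbf 1\}$. Put
$$\omega_k=2^{k-n}s(2\pi\sigma^2)^{-k/2},\qquad m(x,B)=\int_{\mathbb R^k}\Delta_{x,B}(z,\mathbf 1)_+\,dz .$$
Note that $\omega_k$ is a constant multiple of $\sigma^{-k-2}$.

**Lemma B.1.** *Let $B$ be a finite subset of the cube containing all its vertices. Let $x\in f\setminus B$ have rank $k\ge1$. Then*
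$$0<m(x,B)\le\liminf_{\sigma\to\infty}\frac{\Gamma(x\mid B)}{\omega_k}\le\limsup_{\sigma\to\infty}\frac{\Gamma(x\mid B)}{\omega_k}\le m(x,B\cap f)<\infty .$$

*Proof.* The function $\Delta_{x,B}$ is continuous and positive at $x$, so $m(x,B)>0$.

Write $y=(z,w)$. All points of $B$ have coordinates at most $1$, so $\Delta_{x,B}(z,w)$ is nondecreasing in each $w_j$. Restrict (1) to $w\ge\mathbf 1$, an event of probability $2^{k-n}$. Fatou's lemma gives the lower bound.

Comparison with the vertex nearest to $y$ gives
$$\Delta_{x,B}(z,w)\le k-2\sum_{i\le k}(1-|x_i|)|z_i|-4\sum_j(-w_j)_+ .$$
At $w=\mathbf 1$ that vertex lies in $f$, so $m(x,B\cap f)<\infty$. The inequality also shows that the integrand of (1) vanishes unless every $w_j>-k/4$. The probability of this event tends to $2^{k-n}$.

The upper bound now follows from $1-e^{-t}\le t$ and $\Delta_{x,B}(z,w)\le\Delta_{x,B\cap f}(z,\mathbf 1)$, after bounding the density of $z$ by $(2\pi\sigma^2)^{-k/2}$. ∎

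### B.3 Induction over Faces

Let $E$ dominate $G_n$. As $\sigma\to\infty$,
$$F_\sigma(E)=\mathbb E\max_{e\in E}\exp\bigl(\langle Z,e\rangle/\sigma-s|e|^2\bigr)=1+\sigma^{-1}\,\mathbb E\max_{e\in E}\langle Z,e\rangle+O(\sigma^{-2}).$$
The last maximum is at most $\|Z\|_1$, with equality for $G_n$. The inequality is strict on the open orthant of any missing vertex. So $E$ contains all vertices.

Let $1\le k\le\min(n,4)$, and suppose the points of $E$ of rank less than $k$ are exactly $G_n^{k-1}$. Take a point of $E$ of rank $k$, with coordinates $x\in(-1,1)^k$ in its face. It is at distance at least $1$ from $\{-1,0,1\}^k\setminus\{0\}$. Put $a=\|x\|_\infty$.

- If $a<\frac12$, its squared distance to some $\pm u_i$ is at most $ka^2-2a+1$. This is less than $1$ unless $a=0$.
- If $a\ge\frac12$, rounding gives a nonzero grid point at squared distance at most $k/4$. This forces $k=4$ and $x\in\{\pm\frac12\}^4$. Call such a point a *hole*.

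Thus each point of $E$ of rank $k$ is a face centre or a hole. Let $M$ be the set of centres of $k$-faces missing from $E$, and let $q$ be the number of holes of rank $k$ in $E$. Monotonicity of gains and Lemma B.1 give
$$F_\sigma(E)\le F_\sigma(G_n^k\setminus M)+\sum_{\text{holes }x}\Gamma(x\mid G_n^{k-1})+O(\sigma^{-k-3}),$$
$$F_\sigma(G_n)\ge F_\sigma(G_n^k\setminus M)+\sum_{x\in M}\Gamma(x\mid G_n\setminus\{x\}).$$
For a centre $x$,
$$m(x,G_n\setminus\{x\})=\int(1-2\|z\|_\infty)_+\,dz=\frac1{k+1}.$$

If $k\le3$, then $q=0$, and dominance forces $M=\varnothing$. This proves the assertion about points of rank at most $3$. The minimum distance is therefore exactly $1$, and (7) gives $\mathcal R(E)=N(E)/N(G_n)$. For $n\le3$ we have $E=G_n$ and are done.

Now let $k=4$. Consider the hole $(\frac12,\frac12,\frac12,\frac12)$ and a displacement $z$ from it within its face. We bound $\Delta$ using the nonzero points of $\{0,1\}^4$.

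- In each of the $15$ orthants other than $z\le0$, we have $\Delta\le1-\|z\|_1$.
- In the orthant $z\le0$, we have $\Delta\le1-\|z\|_1+2\min_i|z_i|\le1-\|z\|_1/2$.

So $m(x,G_n^3\cap f)\le(15+16)/120$ for every hole. Dominance as $\sigma\to\infty$ now gives $|M|/5\le31q/120$.

A centre of a $4$-face is at distance $1$ from $8$ points of $G_n^3$, and a hole is at distance $1$ from $15$ of them. Consequently
$$N(E)\ge N(G_n^4)-8|M|+15q\ge N(G_n^4)+\tfrac{14}3q.\tag{8}$$

There are $\binom nk2^{n-k}$ grid points of rank $k$. Each has $2k$ neighbours of rank $k-1$, and these account for all pairs at distance $1$. Hence
$$\frac{N(G_n^4)}{N(G_n)}=\frac{\sum_{k\le4}2k\binom nk2^{n-k}}{2n\,3^{n-1}}=P\bigl(\mathrm{Bin}(n-1,1/3)\le3\bigr),$$
which proves (3).

The point $h$ is at distance $\sqrt5/2>1$ from the grid. So $N(\widetilde G_5)=N(G_5^4)$, and equality holds for $\widetilde G_5$. ∎

## Appendix C. Proofs of Theorem 4.2(b) and Corollary 4.4

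*Proof of Theorem 4.2(b).* First suppose that $E$ dominates $G_n$. For $n\le3$, Theorem 4.3 gives $E=G_n$. For $n=4$, formula (7) gives $N(E)\le N(G_4)$. Then (8) forces $q=0$, so $M=\varnothing$, and again $E=G_n$.

Now suppose that no finite $\bar\sigma$ works. Then for each $j$ some codebook $E_j\ne G_n$ is at least as accurate as $G_n$ on $(0,j]$. Each $E_j$ has minimum distance at least $1$. Accuracy is continuous in the embeddings, so a subsequence converges to a dominating codebook, which must be $G_n$.

Along this subsequence, write the entries as $g+w(g)$ for $g\in G_n$. Then $a=\max_g\|w(g)\|_\infty$ is positive and tends to $0$. The distance constraint for neighbouring grid points gives
$$w_i(g+u_i)\ge w_i(g)-2na^2 .$$
The cube constraint gives $w_i(g)\ge0$ when $g_i=-1$, and $w_i(g)\le0$ when $g_i=1$. Following each line of three grid points, we get $|w_i(g)|\le4na^2$ for all $g$ and $i$. So $a\le4na^2$, which is impossible for small $a>0$. ∎

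*Proof of Corollary 4.4.* A codebook $E$ that is optimal for all $\sigma$ dominates $G_n$. By Theorem 4.3 and Lemma B.1,
$$F_\sigma(E)=F_\sigma(G_n^1)+O(\sigma^{-4}).$$
For $n\ge2$ we have $|G_n^1|<3^n$. So some codebook contains $G_n^1$ together with $(\frac12,1,\dots,1)$. By Lemma B.1, this extra point has a gain of order $\sigma^{-3}$. That codebook beats $E$ for large $\sigma$. ∎

## Appendix D. Proof of Theorem 4.5

Let $I(P,\sigma)$ be the mutual information between $X\sim P$ and $X+\sigma Z$. For a codebook, $I(E,\sigma)=n\log3-L(E,\sigma)$.

We use the identity of Guo, Shamai and Verdú (2005): for an input with finite second moment, the derivative of $I$ in $\sigma^{-2}$ is half the minimum mean square error. It follows that $I$ is nondecreasing and concave in $\sigma^{-2}$. Also, $\sigma^2I$ increases to half the total variance of the input as $\sigma\to\infty$.

### D.1 A Scalar Distribution

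Let $U$ be uniform on $\{-1,0,1\}$.

**Lemma D.1.** *Some distribution $P$ on $\{0,\pm\frac12,\pm1\}$ has entropy $H(P)>\log3$, variance greater than $2/3$, and $I(P,\sigma)>I(U,\sigma)$ for all $\sigma>0$.*

*Proof.* Let $q$ be the output density under $U$, and put
$$j_\sigma(x)=KL\bigl(\mathcal N(x,\sigma^2)\,\|\,q\bigr)-I(U,\sigma).$$
Mutual information is concave in the input law. Its derivative at $U$ in the direction $R-U$ is $\int j_\sigma\,dR$.

The function $j_\sigma$ is even, and $j_\sigma(0)+2j_\sigma(1)=0$. Reflection about $\frac12$ gives
$$j_\sigma(1)-j_\sigma(0)=\int_{y<1/2}\bigl(\varphi_\sigma(y)-\varphi_\sigma(y-1)\bigr)\log\frac{q(y)}{q(1-y)}\,dy .$$
This is positive, because $3(q(y)-q(1-y))=\varphi_\sigma(y+1)-\varphi_\sigma(y-2)>0$ for $y<\frac12$. Hence $j_\sigma(1)>0$ for every $\sigma$.

Let $R_a$ be the symmetric law with total mass $a$ on $\pm\frac12$ and $1-a$ on $\pm1$. We claim that for some $a\in(0,\frac14]$ we have $\int j_\sigma\,dR_a>0$ for all $\sigma$.

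- As $\sigma\to0$, we have $j_\sigma(\frac12)\to\infty$. So every $a$ works for small $\sigma$.
- The variance of $R_{1/4}$ is $13/16>2/3$. So for large $\sigma$, concavity gives $\int j_\sigma\,dR_{1/4}\ge I(R_{1/4},\sigma)-I(U,\sigma)>0$. Every $a\le\frac14$ then works.
- On the remaining compact range, $j_\sigma(1)$ is bounded away from zero and $j_\sigma(\frac12)$ is bounded. So a small $a$ works.

Fix this $a$, and put $P_t=(1-t)U+tR_a$. Its variance exceeds $2/3$ for every $t>0$. Its entropy exceeds $\log3$ for some $t_1>0$, since the entropy has infinite derivative at $t=0$.

Thus $I(P_{t_1},\sigma)>I(U,\sigma)$ outside a compact range of $\sigma$. Each $\sigma$ in that range has a neighbourhood on which some $t>0$ works, by the claim and continuity. By concavity, whenever $t$ works, so does every smaller positive $t$. A finite subcover finishes the proof. ∎

### D.2 Constants

Assume $\varepsilon<\frac13$. The following choices are made in order, and none depends on $n$.

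1. Put $\beta=(H(P)-\log3)/3$. Two points of $\{0,\pm\frac12,\pm1\}^n$ in a ball of radius $\eta_0\sqrt n$ differ in at most $16\eta_0^2n$ coordinates. Choose an absolute $\eta_0\in(0,1)$ so that every such ball contains at most $e^{\beta n}$ of these points. Put $\sigma_1=\eta_0/5$.

2. Choose $\delta\in(0,\frac14)$ so that $|G_n^{2m}|\le(2+\varepsilon)^n$ for $m=\lfloor\delta n\rfloor$. Put $\sigma_2=\max(67^{1/\delta},1/\varepsilon)$.

3. By (2) and compactness, choose $\gamma\in(0,\varepsilon)$ so that $A_n^*(\sigma)\ge e^{2\gamma n}A(G_n,\sigma)$ on $[\sigma_1,\sigma_2]$ for large $n$.

4. Put $b=\gamma/3$. Choose a finite set $\Sigma$ such that each $\sigma\in[\sigma_1,\sigma_2]$ has some $\tau\in\Sigma$ with $1+b\le\sigma^2/\tau^2\le(1+b)^2$.

5. Choose $0<\eta\le\min(\eta_0,\sqrt\delta/3)$ with $(1+1/b)\eta^2/(2\sigma_1^2)\le b$. Put $\sigma_0=\eta/5$.

### D.3 Construction

*First layer.* Take $G_n^{2m}$. Add the point $h_m$ whose first $m$ coordinates are $\frac12$ and whose other coordinates are $1$. Its distance from the grid is $\sqrt m/2$, which is at least $\eta\sqrt n$ for large $n$.

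*Second layer.* For each $\tau\in\Sigma$, take an optimal codebook at noise level $\tau$. Let $T_\tau$ consist of its $\lceil3^n/n\rceil$ entries with the highest conditional accuracy. Then
$$F_\tau(T_\tau)\ge3^nA_n^*(\tau)/n .$$
Go through the points of all the sets $T_\tau$. Add a point if it is at distance at least $\eta\sqrt n$ from every point already present. The first two layers have $o(3^n)$ points in total.

*Third layer.* Draw a list $C$ of $3^n$ independent samples from $P^{\otimes n}$. Overwrite its initial entries with the first two layers, and process the other entries in order. Keep an entry if it is farther than $\eta_0\sqrt n$ from all earlier entries of the modified list. Otherwise replace it by a point of the cube that has this property. Call the result $E$.

With probability $1-o(1)$, a sample $X$ satisfies $P^{\otimes n}(X)\le e^{-n(H(P)-\beta)}$. So the probability that it falls within $\eta_0\sqrt n$ of a given set of at most $3^n$ points is at most
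$$o(1)+3^ne^{\beta n}e^{-n(H(P)-\beta)}=o(1),$$
uniformly in that set. Replacement points therefore exist. By Markov's inequality, with probability $1-o(1)$ the lists $E$ and $C$ differ in a fraction $o(1)$ of their entries.

In every outcome, any two points of $E$ are at distance at least $\eta\sqrt n$, unless both lie in $G_n^{2m}$.

### D.4 Small Noise

Let $\ell(E)$ denote either $1-A(E,\sigma)$ or $L(E,\sigma)$. For $Y=x+\sigma Z$, put $\Lambda_e=\varphi_\sigma(Y-e)/\varphi_\sigma(Y-x)$. Then $\ell(E)$ is the average over $x\in E$ of $\ell_x(E\setminus\{x\})$, where respectively
$$\ell_x(B)=\Pr\Bigl(\max_{e\in B}\Lambda_e\ge1\Bigr)\qquad\text{or}\qquad \ell_x(B)=\mathbb E\log\Bigl(1+\sum_{e\in B}\Lambda_e\Bigr).$$
Both set functions are monotone and subadditive. Both satisfy
$$\ell_x(\{e\})\le\mathbb E\sqrt{\Lambda_e}=\exp\bigl(-|x-e|^2/(8\sigma^2)\bigr).$$

For $x\in G_n$ we have $\ell_x(G_n\setminus\{x\})\le3\ell(G_n)$. For the loss, this holds because it is a sum over coordinates, and each term is at most three times its average. For the error, each coordinate is decoded wrongly with probability $r$ or $2r$, where $r=Q(1/(2\sigma))$. The claim then follows from $1-(1-2r)^n\le2(1-(1-r)^n)$.

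Separating the pairs inside $G_n^{2m}$ from all other pairs gives
$$\ell(E)\le3\Bigl(\frac{2+\varepsilon}3\Bigr)^n\ell(G_n)+3^ne^{-\eta^2n/(8\sigma^2)}.\tag{9}$$
For $\sigma\le\sigma_0$ and $n\ge32/\eta^2$, the last term is at most $e^{-\eta^2n/(16\sigma^2)}\le e^{-2/\sigma^2}$. The loss is at least the error probability, so in this range $\ell(G_n)\ge r\ge e^{-1/\sigma^2}$. Thus (9) proves (c), and both parts of (a) for $\sigma\le\sigma_0$.

Points of the third layer form a fraction $1-o(1)$ of $E$. Each is farther than $\eta_0\sqrt n$ from every other point. For $\sigma\le\sigma_1$, each has error probability at most $3^ne^{-25n/8}=o(1)$. This proves (d), and (b) for $\sigma\le\sigma_1$. It also proves the accuracy part of (a) on $[\sigma_0,\sigma_1]$, where $A(G_n,\sigma)\le A(G_1,\sigma_0)^n\to0$.

### D.5 Accuracy at Intermediate Noise

Let $\sigma\in[\sigma_1,\sigma_2]$, and take the corresponding $\tau\in\Sigma$. Every point of $T_\tau$ is within $\eta\sqrt n$ of $E$. Therefore
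$$\frac{\operatorname{dist}(y,E)^2}{2\sigma^2}\le\frac{(1+b)\operatorname{dist}(y,T_\tau)^2+(1+1/b)\eta^2n}{2\sigma^2}\le\frac{\operatorname{dist}(y,T_\tau)^2}{2\tau^2}+bn .$$
Integration gives
$$F_\sigma(E)\ge(\tau/\sigma)^ne^{-bn}F_\tau(T_\tau)\ge e^{-2bn}F_\tau(T_\tau).$$
Since $A_n^*(\tau)\ge A_n^*(\sigma)$, for large $n$ we get
$$A(E,\sigma)\ge e^{-\gamma n}A_n^*(\sigma)>A(G_n,\sigma).$$
This proves (b) and the accuracy part of (a) in this range.

### D.6 Accuracy at Large Noise

Let $\sigma\ge\sigma_2$ and $m\ge16$. A zero coordinate of a grid point is decoded correctly with probability at most $1/\sigma$. Hence
$$F_\sigma(G_n)-F_\sigma(G_n^{2m})\le3^n\sigma^{-2m}.$$

Consider the set where $|y_i-\frac12|\le\frac18$ for $i\le m$ and $y_i\ge1$ for $i>m$. On it, $\Delta_{h_m,G_n}\ge m/8$. Its probability under $\mathcal N(h_m,\sigma^2\mathrm I)$ is at least $(11\sigma)^{-m}2^{m-n}$. Formula (1) gives
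$$\Gamma(h_m\mid G_n^{2m})\ge(1-e^{-1/\sigma^2})(11\sigma)^{-m}2^{m-n}\ge22^{-n}\sigma^{-m-2}.$$

For large $n$ we have $\sigma^{m-2}\ge67^{n-3/\delta}>66^n$. So the single point $h_m$ outweighs all the omitted grid points, and $A(E,\sigma)>A(G_n,\sigma)$.

Every codebook satisfies
$$1\le F_\sigma\le\int\max_{x\in[-1,1]^n}\varphi_\sigma(y-x)\,dy=\Bigl(1+\frac2{\sigma\sqrt{2\pi}}\Bigr)^n\le e^{\varepsilon n}.$$
This proves (b) in the remaining range.

### D.7 Loss for $\sigma\ge\sigma_0$

Fix $\sigma$ and write $I=I(P,\sigma)$. Transmit an entry $X$ of the random list $C$. Let $\Lambda$ be the sum of the likelihood ratios of the other entries. Put
$$\iota=\log\frac{\varphi_\sigma(Y-X)}{q_P(Y)},$$
where $q_P$ is the output density under $P^{\otimes n}$.

The variable $\iota$ is a sum of $n$ independent copies of a variable with mean $I$ and finite variance. Also $\mathbb E[\Lambda\mid X,Y]\le3^ne^{-\iota}$. We have
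$$\log(1+\Lambda)\le n(\log3-I)_++|\iota-nI|+\log(1+3^{-n}e^{\iota}\Lambda).$$
The last two terms are nonnegative, with total expectation $O(\sqrt n)$. By Markov's inequality, with probability $1-o(1)$,
$$L(C,\sigma)\le n(\log3-I)_++o(n).$$

Changing a fraction $a$ of the entries raises $L$ by at most $\log2+an\log3$. To see this, condition on whether the entry of $K$ was changed. Hence, for each fixed $\sigma$, with probability $1-o(1)$,
$$I(E,\sigma)\ge n\min\{\log3,\ I(P,\sigma)\}-o(n).\tag{10}$$

Choose $\sigma_3>\sigma_0$ with $I(P,\sigma_3)<\log3$ and $\sigma_3^2I(P,\sigma_3)>\frac13$. This is possible because the variance of $P$ exceeds $2/3$.

On $[\sigma_0,\sigma_3]$, the continuous function $\min\{\log3,I(P,\sigma)\}$ exceeds $I(U,\sigma)$ by at least a positive constant. Fix an outcome for which (10) holds on a sufficiently fine finite net of this interval that contains $\sigma_3$. Monotonicity in $\sigma$ then gives
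$$I(E,\sigma)>nI(U,\sigma)=I(G_n,\sigma)$$
on the whole interval.

For $\sigma\ge\sigma_3$, concavity in $\sigma^{-2}$ gives
$$I(E,\sigma)\ge\frac{\sigma_3^2}{\sigma^2}I(E,\sigma_3)>\frac n{3\sigma^2}\ge I(G_n,\sigma).$$
This proves the loss part of (a) and completes the proof. ∎
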